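# Assessing the Most Vulnerable Subgroup among Many Candidates: The Exact Separation Needed for Sharp Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on the largest of several subgroup effects suffers from the winner's curse. Guo et al. (2022) showed that a calibrated bootstrap reproduces the law of the error of the largest estimate, provided that the number $p_1$ of subgroups is fixed and the best effects exceed the others by a constant. We determine how far these conditions can be weakened. Let $\sigma$ be the standard error of a subgroup estimate, and suppose that each effect is within $a$ of the best or at least $\Delta$ below it. We give a new calibration that reproduces the law whenever $a\sqrt{\log p_1}/\sigma\to0$ and $\Delta/\sigma-\sqrt{2\log p_1}\to\infty$, under any correlation and with any number of ties. If either condition fails, no procedure does so uniformly, already in the logistic model with disjoint subgroups. We also treat unequal standard errors and the $k$-th largest effect, and we justify repeated sample splitting with a growing number of subgroups.

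## 1 Introduction

### 1.1 Motivation and objectives

A study of an adverse drug effect often reports the subgroup with the largest estimated effect. That estimate, $\tilde\beta_{\max}$, tends to exceed the largest true effect $\beta_{\max}$. Simultaneous inference protects against this bias but is conservative. Estimating the law of $\tilde\beta_{\max}-\beta_{\max}$ gives *sharp* inference, with coverage tending to the nominal level.

In their study of statins and type II diabetes, Guo, Wei, Liu, Cai, Wu and Wang [1] estimate this law in a high-dimensional logistic model. They combine repeated sample splitting (R-Split) with the bootstrap calibration of Guo and He [2]. Their Theorem 1 requires a fixed $p_1$, and their Assumption 9 requires a constant gap between the best effects and the rest.

For linear models, [3, Theorem 1] lets $p_1$ grow by using the debiased Lasso. Its Assumptions 7 and 8 require a gap much larger than $(\log p_1)^{3/2}$ times the maximal Lasso error, and its R-Split result keeps $p_1$ fixed. Other methods estimate the tied set by a window around the leading estimate [4, 5, 6].

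A second line of work gives intervals that are valid at every mean vector, without estimating the law [7, 8, 9]. The closest to ours is the Cumulative-Gap method of Shi and Barber [9]. For independent Gaussian estimates with a *fixed* number $k$ of tied leaders, it attains the $k$-coordinate simultaneous width once the gap exceeds $(1+\epsilon)\sigma\sqrt{2\log p_1}$. It extends to correlated Gaussian estimates with nondegenerate contrasts.

We have three objectives: (i) to obtain the conclusion of [1, Theorem 1] with many subgroups and any number of ties, (ii) to find the weakest separation under which any procedure can do so, and (iii) to justify R-Split in this regime.

### 1.2 Overview of research methods and findings

Our calibration starts from the observed winner. It adds subgroups in decreasing order of their estimates and updates the bootstrap bias correction after each addition. It stops when the next estimate lies clearly below the corrected maximum.

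Theorem 1 bounds the error of this calibration in finite samples. It gives consistency as soon as the gap exceeds an explicit threshold by a diverging number of standard errors. Theorem 2 shows that neither this threshold nor our tolerance for near ties can be improved. Theorem 3 verifies the required Gaussian approximation for R-Split with $p_1$ growing polynomially in $n$. Corollary 2 covers the second, third and later most vulnerable subgroups, a question raised in the Discussion of [1]. For a fixed number of candidates, that question is also treated in [4, 5].

Several ingredients come from earlier work. Our stopping rule has the cumulative-gap form of [9], with their deterministic thresholds replaced by bootstrap medians over the subgroups already included. The analysis rotates two independent Gaussian vectors, as in the study of Gaussian level sets in [10, 11]. We need a bound that holds at all levels at once and survives a Gaussian approximation over orthants. The converse uses the truncated second moment method of sparse detection [12], and the argument that laws cannot be estimated across indistinguishable parameters, as in [13]. R-Split is due to [14], and a related estimator for generalized linear models is studied in [15].

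## 2 Model setup and challenges

### 2.1 Model setup

As in [1], we observe $n$ independent copies of $(y,z,x)$ with
$$\operatorname{logit}\mathbb P(y=1\mid z,x)=z^\top\beta+x^\top\gamma .$$
The vector $\beta\in\mathbb R^{p_1}$, $p_1\ge2$, contains the subgroup effects, and $\gamma$ is sparse. Write $v=(z^\top,x^\top)^\top\in\mathbb R^p$ and $\theta=(\beta^\top,\gamma^\top)^\top$. All quantities may depend on $n$. Our limits hold along arbitrary sequences satisfying the stated conditions, and hence uniformly.

Let $\tilde\beta$ be an estimator and $\tilde\beta^*$ a bootstrap version, with conditional law $\mathbb P^*$. Put $\xi=\tilde\beta-\beta$ and $\xi^*=\tilde\beta^*-\tilde\beta$. The object to be estimated is
$$F(c)=\mathbb P(\tilde\beta_{\max}-\beta_{\max}\le c).$$
We omit the factor $\sqrt n$ used in [1], since it does not affect Kolmogorov distances.

Let $Z\sim N(0,\Sigma)$, where $\Sigma$ may be singular. Put $\sigma_j^2=\Sigma_{jj}$ and $\sigma=\max_j\sigma_j$. Throughout, $\min_j\sigma_j\ge c_0\sigma>0$ for a constant $c_0$. Define
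$$\delta=\sup_{\mathbf c}|\mathbb P(\xi\le\mathbf c)-\mathbb P(Z\le\mathbf c)|,\qquad 
\delta^*=\sup_{\mathbf c}|\mathbb P^*(\xi^*\le\mathbf c)-\mathbb P(Z\le\mathbf c)|,$$
where $\mathbf c\in(-\infty,\infty]^{p_1}$ and inequalities are coordinatewise.

**Assumption 1.** $\delta\log\log(8p_1)\to0$ and $\delta^*=o_p(1)$.

For fixed $p_1$, this says only that the estimator and its bootstrap version are asymptotically normal with the same covariance. That is the property which [1, Appendix C] draws from its Assumptions 1–8, read conditionally on the design if the covariance depends on it.

We describe separation through the classes
$$\mathcal B(a,\Delta)=\{\beta:\ \text{for every }j,\ \ \beta_{\max}-\beta_j\le a\ \text{ or }\ \beta_{\max}-\beta_j\ge\Delta\},\qquad 0\le a<\Delta .$$
Assumption 9 of [1] is the case $a=0$ with $\Delta$ constant. Let $\Delta_*>0$ solve
$$\sum_{j=1}^{p_1}\exp\{-\Delta_*^2/(2\sigma_j^2)\}=1. \tag{1}$$
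Then $c_0\sigma\sqrt{2\log p_1}\le\Delta_*\le\sigma\sqrt{2\log p_1}$, with equality on the right when the standard errors are equal. The conditions that turn out to be necessary and sufficient are
$$\frac{a\sqrt{\log p_1}}{\sigma}\to0\qquad\text{and}\qquad\frac{\Delta-\Delta_*}{\sigma}\to\infty. \tag{2}$$

### 2.2 Challenges in statistical inference

The usual calibrations do not reach (2), even in the simplest model.

**Example 1.** Let $\xi$ and $\xi^*$ be independent $N(0,\sigma^2I)$ vectors, with $p_1\to\infty$ and $\Delta\ge\Delta_*$. Suppose that we want to estimate $F$ consistently both at $\beta=0$ and at $\beta=\Delta e_1$.

(a) The calibration of [1, 2], with any deterministic choice of its tuning parameter, requires $\Delta/\{\sigma(\log p_1)^{3/2}\}\to\infty$.

(b) Bootstrapping the maximum over a window $\{j:\tilde\beta_j\ge\tilde\beta_{\max}-R\}$ of deterministic width $R$ requires $\Delta\ge2\Delta_*$ eventually.

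Appendix A proves both claims. There is a further obstacle below $2\Delta_*$. Suppose that half of the subgroups are tied at the top and the rest lie $(2-\epsilon)\Delta_*$ below. With probability tending to one, the smallest estimate in the first half is below the largest in the second, so no threshold recovers the tied set. We must therefore estimate $F$ without identifying that set.

## 3 Methodology

The first step is that of [1]. Any other estimator satisfying Assumption 1 may replace it.

**Step 1 (Repeated sample splitting).** For $b=1,\dots,B_1$, split the sample at random into parts $T_{1,b}$ and $T_{2,b}$ of sizes $n_1$ and $n_2$. Use $T_{1,b}$ to select a model $\hat M_b\subseteq[p]$ containing $[p_1]$. Fit it on $T_{2,b}$ by maximum likelihood to obtain $\hat\beta_b$. Let $\hat\Gamma_b$ be the first $p_1$ rows of the inverse Hessian of the average negative log-likelihood at the fit, padded with zeros to $p$ columns. Let $\tilde\beta$ and $\tilde\Gamma$ be the averages over $b$, and set
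$$\xi^*=\tilde\Gamma\,\frac1n\sum_{i=1}^nv_i\,\omega_i\hat\nu_i .$$
Here the $\omega_i$ are independent standard normal variables, and the $\hat\nu_i$ are residuals from a pilot fit such as the logistic Lasso.

**Step 2 (Calibration outward from the winner).** For nonempty $A\subseteq[p_1]$, let $\hat b(A)$ be the bootstrap median of $\max_{j\in A}\xi_j^*$. Order the estimates as $\tilde\beta_{(1)}\ge\dots\ge\tilde\beta_{(p_1)}$, breaking ties by index, and put $\tilde\beta_{(p_1+1)}=-\infty$. Let $A_m$ contain the indices of the first $m$. For a tuning parameter $\tau>0$, define
$$\hat m=\min\{m\ge1:\ \tilde\beta_{(m+1)}<\tilde\beta_{\max}-\hat b(A_m)-\tau\},\qquad \hat H=A_{\hat m},\qquad T^*=\max_{j\in\hat H}\xi_j^* .$$

The margin $\tau$ carries no multiplicity correction. The ratio $\tau/\sigma$ may diverge arbitrarily slowly, whatever the value of $p_1$.

**Step 3 (Interval and bias-reduced estimate).** Let $Q^*$ be the bootstrap quantile function of $T^*$. Report the interval
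$$[\tilde\beta_{\max}-Q^*(1-\alpha/2),\ \tilde\beta_{\max}-Q^*(\alpha/2)]$$
and the estimate $\tilde\beta_{\max}-\hat b(\hat H)$.

## 4 Theoretical justification

The proofs are in Appendix B.

### 4.1 Sharp inference above the threshold

Let $D_n=\sup_c|\mathbb P^*(T^*\le c)-F(c)|$.

**Theorem 1.** *(a) For any $\beta$, $a\ge0$ and $\tau>0$, put*
$$H=\{j:\beta_j\ge\beta_{\max}-a\},\qquad \pi=\mathbb P\Big(\max_{j\notin H}\tilde\beta_j\ge\beta_{\max}-2\tau\Big).$$
*Then, with $C$ depending only on $c_0$,*
$$\mathbb E D_n\le C\Big\{e^{-\tau^2/(64\sigma^2)}+\delta\log\log(8p_1)+\mathbb E\delta^*+\frac{a\sqrt{\log p_1}}{\sigma}+\pi\Big\}.$$

*(b) Suppose that Assumption 1 and (2) hold and that $\beta\in\mathcal B(a,\Delta)$. Then $D_n=o_p(1)$ for every $\tau$ with $\tau/\sigma\to\infty$ and $3\tau\le\Delta-\Delta_*$. The same is true with $\Delta_*$ replaced throughout by $\mathbb E\max_jZ_j$.*

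For fixed $p_1$ and $\sigma\asymp n^{-1/2}$, the choice $\tau=n^{-r}$ with $0<r<1/2$ gives the conclusion of [1, Theorem 1] under its constant gap. For growing $p_1$, the required gap falls from more than $\sigma(\log p_1)^{3/2}$ to about $\sigma\sqrt{2\log p_1}$. The version with $\mathbb E\max_jZ_j$ can be much smaller still when the estimates are strongly correlated.

Part (a) also adapts to the configuration of the effects. With Gaussian estimates and exact ties, neither $p_1$ nor the correlations enter except through $\pi$. For example, if the $j$-th best inferior effect lies at least $\sigma\sqrt{2\log j}+3\tau$ below the top, a union bound gives $\pi\le\delta+o(1)$ as $\tau/\sigma\to\infty$. The required smallest gap then does not depend on $p_1$.

**Corollary 1.** *Let $\hat s$ be the index of the largest estimate. Under the conditions of Theorem 1(b), the interval in Step 3 covers each of $\beta_{\max}$ and $\beta_{\hat s}$ with probability tending to $1-\alpha$. The bias-reduced estimate is asymptotically median unbiased for $\beta_{\max}$ and has error $O_p(\sigma)$.*

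For the $k$-th largest effect $\beta_{(k)}$, let $\hat H_1=\hat H$. Delete these subgroups and repeat Step 2 to obtain $\hat H_2$, and so on. Stop at the first $r$ with $\sum_{l\le r}|\hat H_l|\ge k$. Let $T_k^*$ be the $(k-\sum_{l<r}|\hat H_l|)$-th largest of the $\xi_j^*$, $j\in\hat H_r$.

**Corollary 2.** *Fix $k\le p_1$. Let Assumption 1 hold, with $\tau/\sigma\to\infty$ and $\Delta\ge\Delta_*+3\tau$. Suppose that $\beta_{(l)}-\beta_j\notin(0,\Delta)$ for all $l\le k$ and all $j$. Then*
$$\sup_c|\mathbb P^*(T_k^*\le c)-\mathbb P(\tilde\beta_{(k)}-\beta_{(k)}\le c)|=o_p(1).$$

### 4.2 The separation cannot be weakened

Consider the following *disjoint design*, modeled on the study in [1]. A subject belongs to subgroup $g=j$ with probability $q_j$, where $\min_jq_j\ge c_0^2\max_jq_j$. The vector $x$ contains the subgroup indicators and possibly other covariates. The treatment $t$ is Bernoulli$(1/2)$ and independent of $x$, and $z_j=t\,1\{g=j\}$.

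For $h\ge0$, let $P_{j,h}$ be the law of the sample when
$$\operatorname{logit}\mathbb P(y=1\mid z,x)=h\,(t-\tfrac12)\,1\{g=j\},$$
so that $\beta=he_j$. Write $P_0$ for the case $h=0$. Take $\Sigma$ diagonal with $\sigma_j^2=16/(nq_j)$.

**Theorem 2.** *In the disjoint design, let $p_1\log p_1=o(n)$. Suppose that $\tilde\beta$ satisfies $\delta\to0$ along every sequence $P_{j,h}$ with $h=O(\Delta_*)$. If either condition in (2) fails, then for some constant $C$,*
$$\limsup_{n\to\infty}\ \inf_{\hat F}\ \sup_P\ \mathbb E_P\sup_c|\hat F(c)-F_P(c)|>0 .$$
*The infimum is over all estimators, including randomized ones. The supremum is over the laws $P_{j,h}$ with $h\le C\Delta_*$ and $he_j\in\mathcal B(a,\Delta)$. If the second condition in (2) fails, then also*
$$\limsup_{n\to\infty}\ \inf_{\check\beta}\ \sup_P\ P(|\check\beta-\beta_{\max}|\ge\Delta_*/2)>0 .$$

Appendix B.2 checks the hypothesis on $\tilde\beta$ for R-Split. Thus (2) is necessary and sufficient for every such profile of subgroup sizes. When $p_1\to\infty$, estimation of $\beta_{\max}$ changes at the same threshold: the attainable error is of order $\sigma$ above it and $\sigma\sqrt{\log p_1}$ below it.

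### 4.3 R-Split with many subgroups

**Theorem 3.** *Under Assumptions 2–5 in Appendix B.1, the estimator and bootstrap in Step 1 satisfy Assumption 1, and $\min_j\sigma_j\ge c_0\sigma$ for some constant $c_0$.*

For bounded regressors, these assumptions allow $p_1$ and the selected model size to be of order $n^{1/3}$, up to logarithms. For disjoint subgroups they allow $p_1$ of order $n^{1/4}$, up to logarithms. We use quantitative counterparts of the stability and under-fitting conditions in [1, Assumptions 4 and 5]. No counterpart of [1, Assumption 3], which postulates that an over-fitting term vanishes, is needed.

## 5 Discussion

The fixed number of subgroups and the constant gap in [1] can be replaced by (2), and Theorem 2 shows that no weaker condition on $(a,\Delta)$ suffices. By Example 1, a change of calibration is needed to get there.

The results have limits. We make no coverage claim when the bound in Theorem 1(a) is large, and the intervals of [7, 8, 9] remain appropriate there. Necessity is proved for disjoint designs, so particular correlation structures may permit smaller gaps. Theorem 3 still places conditions on the model selection rule, and its growth condition is not claimed to be optimal. We have not optimized the constants or studied the finite-sample choice of $\tau$.

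# Appendix

## A Derivations for Example 1

Take $\sigma=1$. There is $m=\Delta_*+o(1)$ such that $\Delta_*(\max_j\xi_j-m)$ converges to the Gumbel law. At $\beta=\Delta e_1$, the laws $F$ are tight because $\Delta\ge\Delta_*$. Bootstrap consistency implies that the unconditional law of the bootstrap statistic also approximates $F$.

(a) The statistic of [1] is $T^\circ=\max_j\{\xi_j^*+\lambda(\tilde\beta_j-\tilde\beta_{\max})\}$, with $\lambda=n^{r-1/2}\in(0,1)$. The vector $W=(\xi^*+\lambda\xi)/\sqrt{1+\lambda^2}$ is standard normal. At $\beta=0$,
$$\Delta_*(T^\circ-m)=\Delta_*(\max_jW_j-m)-\Delta_*m\big(1+\lambda-\sqrt{1+\lambda^2}\big)+O_p(\lambda).$$
We have $1+\lambda-\sqrt{1+\lambda^2}\ge\lambda/2$. Tightness of the left side forces $\lambda\to0$, and its convergence to the same Gumbel law then forces $\lambda\Delta_*^2\to0$.

At $\beta=\Delta e_1$, the coordinates $j\ge2$ give $T^\circ\ge\Delta_*-\lambda\Delta-O_p(1)$. Hence $\lambda\Delta\ge\Delta_*-O(1)$, and $\Delta/\Delta_*^3\to\infty$.

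(b) If the window contains $N$ indices, the bootstrap distribution function is $\Phi^N$. At $\beta=0$, consistency requires $N/p_1\to1$ in probability, so $R-\Delta_*\to\infty$. At $\beta=\Delta e_1$, tightness requires $N=O_p(1)$, so $\Delta-R\ge\Delta_*-O(1)$. Therefore $\Delta-2\Delta_*\to\infty$. ∎

## B Theoretical investigation

### B.1 Assumptions and cited results

The following assumptions are used only for Theorem 3. Let
$$\nu_i=y_i-\operatorname{expit}(v_i^\top\theta),\quad f_i=\operatorname{expit}'(v_i^\top\theta),\quad J=\mathbb E(f_iv_iv_i^\top),\quad L=\log(pn).$$
For a row vector $e$, write $\|e\|_J^2=eJe^\top$. For $M\supseteq[p_1]$, let $\Gamma_M$ be the first $p_1$ rows of $(J_{MM})^{-1}$, padded with zeros. A subscript $j$ on such a matrix denotes its $j$-th row.

Let $\hat M(T)$ be the model chosen from a subsample $T$ of size $n_1$ by a fixed measurable rule, and put $\Gamma=\mathbb E\Gamma_{\hat M(T)}$. The letters $c,C$ denote positive constants.

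**Assumption 2.** $\|v_i\|_\infty\le K$ with $K\ge1$, $\lambda_{\min}(J)\ge c$, and $\max_kJ_{kk}\le C$.

**Assumption 3.** $|\hat M(T)|\le d$, where $K^2d^3L^8\le Cn$. The splits are uniform and independent of each other and of the data. Also $n_2\ge cn$, $p_1L^4=o(B_1)$ and $\log B_1\le CL$.

**Assumption 4.** With probability $1-O(1/L)$, all $B_1$ selected models contain the support of $\theta$, and $n^{-1}\sum_i(\hat\nu_i-\nu_i)^2\le CdL/n$.

**Assumption 5.** Let $\bar\Gamma_S$ be the average of $\Gamma_{\hat M(T)}$ over all $T\subseteq S$ of size $n_1$. For some $n'\in[n_1,(1-c)n]$ and $|S|=n'$,
$$\eta:=\mathbb E\max_j\|(\bar\Gamma_S-\Gamma)_j\|_J=o(L^{-2}).$$

Assumption 5 concerns an average over splits, so the selected model itself may vary from split to split.

Put $w(A)=\mathbb E\max_{j\in A}Z_j$ and $w(\emptyset)=-\infty$. This set function is increasing, and $0\le w(A)\le\sigma\sqrt{2\log p_1}$ for nonempty $A$. We use four published results.

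* **Concentration** [16, Theorem 5.8]. For nonempty $A$, $s\ge0$ and either sign, $\mathbb P\{\pm(\max_AZ_j-w(A))\ge s\}\le e^{-s^2/(2\sigma^2)}$.
* **Nazarov's inequality** [17, Lemma A.1]. For $s\ge0$, $\mathbb P(Z\le\mathbf c+s)-\mathbb P(Z\le\mathbf c)\le Cs\sqrt{\log p_1}/\min_j\sigma_j$.
* **Central limit theorem** [17, Proposition 2.1]. Let $X_i\in\mathbb R^{p_1}$ be i.i.d. and centered, with coordinates bounded by $B\ge1$ and variances in $[c,C]$. Orthant probabilities of $n^{-1/2}\sum_iX_i$ differ from those of the Gaussian vector with the same covariance by at most $C\{B^2\log^7(p_1n)/n\}^{1/6}$.
* **Gaussian comparison** [18, Proposition 2.1]. Suppose that two centered Gaussian vectors in $\mathbb R^{p_1}$ have covariances differing entrywise by at most $\epsilon$, and that one has all variances at least $c$. Their orthant probabilities differ by at most $C\sqrt\epsilon\log p_1$.

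### B.2 Gaussian approximation and bootstrap consistency of R-Split

We prove Theorem 3 with $\Sigma=\Gamma J\Gamma^\top/n$. Put $\epsilon=Kd\sqrt{L/n}$. Assumption 3 gives $\epsilon\sqrt{dL}\le CL^{-3}$.

**Step 1. Expansion on each split.** Condition on the splits and apply Bernstein's inequality with a union bound. With probability at least $1-e^{-L}$, the following hold for $T=[n]$ and for every $T=T_{2,b}$:

* every entry of $|T|^{-1}\sum_Tv_i\nu_i$ is at most $C\sqrt{L/n}$ in absolute value;
* every entry of $|T|^{-1}\sum_Tf_iv_iv_i^\top-J$ and of $|T|^{-1}\sum_T\nu_i^2v_iv_i^\top-J$ is at most $CK\sqrt{L/n}$ in absolute value.

Work on this event and on the event in Assumption 4.

Let $M=\hat M_b$, and let $e$ be supported on $M$ with $\|e\|_2\le C_1\sqrt{dL/n}$. Then $|v_i^\top e|\le C_1\epsilon$. Since $|(\log\operatorname{expit}')'|\le1$, the Hessian of the refitting loss at $\theta+e$ lies between $(1-C\epsilon)J_{MM}$ and $(1+C\epsilon)J_{MM}$.

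The gradient at $\theta$ has norm at most $C\sqrt{dL/n}$. For a large constant $C_1$ and large $n$, the loss on the boundary of this ball therefore exceeds the loss at its center. By convexity, the minimizer is unique and lies inside. Integrating the Hessian along the segment to the minimizer gives
$$\|\sqrt n(\hat\beta_b-\beta)-Y(T_{1,b})\|_\infty\le C\epsilon\sqrt{dL},\qquad Y(T):=\frac{\sqrt n}{n_2}\sum_{i\notin T}\Gamma_{\hat M(T)}v_i\nu_i. \tag{3}$$
The Hessian bounds also give $\|(\hat\Gamma_b-\Gamma_{\hat M_b})_j\|_J\le C\epsilon$ and $\|(\hat\Gamma_b)_j\|_1\le C\sqrt d$. For every $M$ of size at most $d$, we have $\|(\Gamma_M)_j\|_J\le C$ and $\|(\Gamma_M)_j\|_1\le C\sqrt d$.

**Step 2. Averaging over splits.** Let $\bar Y$ be the average of $Y(T)$ over all $T$ of size $n_1$. Given the observations in $T$, the summands of $Y(T)$ are independent and centered, so $\mathbb EY_j(T)^2\le C$. Given the data, the $Y(T_{1,b})$ are i.i.d. with mean $\bar Y$. Hence
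$$\mathbb E\Big\|B_1^{-1}\sum_bY(T_{1,b})-\bar Y\Big\|_2^2\le Cp_1/B_1=o(L^{-4}). \tag{4}$$
Next,
$$\bar Y=\binom n{n'}^{-1}\sum_{|S|=n'}\frac{\sqrt n}{n-n'}\sum_{i\notin S}\bar\Gamma_Sv_i\nu_i,$$
because both sides spread total weight $\sqrt n$ equally over the pairs $(T,i)$ with $i\notin T$. Replacing $\bar\Gamma_S$ by $\Gamma$ on the right gives $Y_0=n^{-1/2}\sum_i\Gamma v_i\nu_i$.

For each $S$, condition on the observations in $S$. The variables $(\bar\Gamma_S-\Gamma)_jv_i\nu_i$, $i\notin S$, are then independent and centered. They are bounded by $CK\sqrt d$ and have variance $\|(\bar\Gamma_S-\Gamma)_j\|_J^2$. Integrating Bernstein's bound for the maximum over $j$, and averaging over $S$, gives
$$\mathbb E\|\bar Y-Y_0\|_\infty\le C(\eta\sqrt L+K\sqrt d\,L/\sqrt n)=O(L^{-3/2}).$$
With (3), (4) and Markov's inequality, this yields $\mathbb P(\|\sqrt n\,\xi-Y_0\|_\infty>1/L)=O(L^{-1/2})$.

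**Step 3. Gaussian approximation.** We have $(\Gamma_MJ)_{jj}=1$ for every $M$, so $(\Gamma J)_{jj}=1$. The Cauchy–Schwarz and Jensen inequalities give $1/J_{jj}\le\|\Gamma_j\|_J^2\le C$. Thus the $\sigma_j$ are comparable. The central limit theorem for $Y_0$ and Nazarov's inequality give
$$\delta\le C(K^2dL^7/n)^{1/6}+CL^{-1/2}=O(L^{-1/6}).$$
Hence $\delta\log\log(8p_1)\to0$.

**Step 4. Bootstrap.** Given the data and splits, $\sqrt n\,\xi^*$ is centered Gaussian with covariance
$$\hat V=\tilde\Gamma\Big(n^{-1}\sum_i\hat\nu_i^2v_iv_i^\top\Big)\tilde\Gamma^\top .$$
The average of $\Gamma_{\hat M(T)}$ over all $T$ equals the average of $\bar\Gamma_S$ over all $S$. Step 1 and the argument for (4) therefore give
$$\max_j\|(\tilde\Gamma-\Gamma)_j\|_J=O_p(\epsilon+\sqrt{p_1/B_1}+\eta)=o_p(L^{-2}).$$
The rows of $\tilde\Gamma$ have $\ell_1$ norm at most $C\sqrt d$. Replacing $J$ by $n^{-1}\sum_i\nu_i^2v_iv_i^\top$ thus changes each entry of $\tilde\Gamma J\tilde\Gamma^\top$ by at most $C\epsilon$. Assumption 4 gives $n^{-1}\sum_i(\tilde\Gamma_jv_i)^2(\hat\nu_i-\nu_i)^2\le C\epsilon^2$, so by Cauchy–Schwarz, replacing $\nu_i$ by $\hat\nu_i$ costs another $C\epsilon$.

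Thus $\hat V-\Gamma J\Gamma^\top=o_p(L^{-2})$ uniformly over entries, and Gaussian comparison gives $\delta^*=o_p(1)$. ∎

**The disjoint design.** Under $P_{j,h}$, the weight $f_i$ takes a single value $f_{(k)}$ in subgroup $k$. It equals $1/4$ for $k\ne j$ and $1/\{4\cosh^2(h/4)\}$ for $k=j$. For every $M$ containing the subgroup indicators,
$$(\Gamma_Mv)_k=\frac{4(t-\frac12)1\{g=k\}}{q_kf_{(k)}} .$$
Indeed, the right side is linear in $v_M$, and its $f$-weighted inner product is one with $z_k$ and zero with every other coordinate of $v$. So $\eta=0$ for any selection rule that retains the indicators.

The covariance $\Gamma J\Gamma^\top/n$ is diagonal with entries $4/(nq_kf_{(k)})$. Replacing its $j$-th entry by $16/(nq_j)$ changes $\delta$ and $\delta^*$ by $O(h^2)$. For $h=O(\Delta_*)$, this is negligible under Assumption 3.

To meet Assumption 2, multiply $z$ and the indicators by $\sqrt{p_1}$. This rescales $\beta$ and does not affect Assumption 1. If $x$ has no other covariates, $J$ then has eigenvalues in $[c,C]$, $K^2=p_1$ and $d=2p_1$. Step 1 with $T=[n]$ shows that the full-sample maximum likelihood residuals satisfy Assumption 4. With $B_1=n$ and equal halves, all assumptions then hold when $p_1^4\log^8n\le Cn$.

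### B.3 Proof of Theorem 1

Rescale so that $\sigma=1$. Let $Z'$ be a copy of $Z$, independent of $Z$ and of the data. The two lemmas use only $\sigma_j\le1$.

For a fixed nonempty set $H$, write $w=w(H)$ and $U(\ell)=\{j\in H:\xi_j>\ell\}$. The first lemma says that discarding the coordinates below level $\ell$ lowers $w$ by little more than $\ell$.

**Lemma 1.** *Let $u\ge1$. With probability at least $1-Ce^{-u^2/4}-C\delta\log(2+w)$,*
$$w\big(U(\ell-u-1)\big)\ge w-\ell-u-3\qquad\text{for all }\ell\in[0,w].$$

*Proof.* **Step 1. One level.** Suppose that $\ell_1,\ell_2\in\mathbb R$, $s>0$ and $\varphi\in[0,\pi/2]$ satisfy
$$\ell_1+s\le w\cos\varphi,\qquad\ell_2+s\le w\sin\varphi. \tag{5}$$
The vectors $W=Z\cos\varphi+Z'\sin\varphi$ and $V=-Z\sin\varphi+Z'\cos\varphi$ are independent copies of $Z$. Let $I$ be the smallest index maximizing $W$ over $H$. Given $W$, the variable $V_I$ is centered normal with variance at most one. By this and concentration, with probability at least $1-3e^{-s^2/4}$,
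$$W_I>w-s/\sqrt2\qquad\text{and}\qquad|V_I|<s/\sqrt2 .$$
Since $\cos\varphi+\sin\varphi\le\sqrt2$, on this event
$$Z_I=W_I\cos\varphi-V_I\sin\varphi>\ell_1,\qquad Z_I'=W_I\sin\varphi+V_I\cos\varphi>\ell_2 .$$
Therefore
$$\mathbb P\big(Z_j\le\ell_1\text{ for every }j\in H\text{ with }Z_j'>\ell_2\big)\le3e^{-s^2/4}.$$
Given $Z'$, this is an orthant event for $Z$. Replacing $Z$ by $\xi$ costs at most $\delta$, so
$$\mathbb P\Big(\max_{j\in U(\ell_1)}Z_j'\le\ell_2\Big)\le3e^{-s^2/4}+\delta .$$
If $w(U(\ell_1))<\ell_2-2$, concentration shows that the last event has conditional probability at least $1-e^{-2}>1/2$ given the data. Hence
$$\mathbb P\{w(U(\ell_1))<\ell_2-2\}\le6e^{-s^2/4}+2\delta. \tag{6}$$

**Step 2. All levels.** Let $\mathcal G=\{0,1,\frac76,(\frac76)^2,\dots\}\cap[0,w/2]$. This set has at most $C\log(2+w)$ elements. For $h\in\mathcal G$ and $\ell_0\in\{h,w-h\}$,
$$(\ell_0+h/3)^2+(w-\ell_0+h/3)^2=w^2-2h(w-h)+\tfrac23hw+\tfrac29h^2\le w^2,$$
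because $h\le w/2$. Thus (5) holds for some $\varphi$ with
$$\ell_1=\ell_0+h/6-u,\qquad\ell_2=w-\ell_0+h/6-u,\qquad s=u+h/6 .$$
The sum of the bounds (6) over these choices is at most $Ce^{-u^2/4}+C\delta\log(2+w)$. Suppose that none of the corresponding events occurs.

Every $\ell\in[0,w]$ satisfies $|\ell-\ell_0|\le1+h/6$ for one of the pairs $(h,\ell_0)$. To see this, take the largest $h\in\mathcal G$ with $h\le\min(\ell,w-\ell)$. For that pair, $\ell-u-1\le\ell_1$ and $\ell_2-2\ge w-\ell-u-3$. Monotonicity of $w(\cdot)$ completes the proof. ∎

**Lemma 2.** *Let $H$ and $\pi$ be as in Theorem 1(a), with $a\le1$ and $u:=\tau/4\ge8$. There is an event $\mathcal E$ on which*
$$U(-u)\subseteq\hat H\subseteq H\qquad\text{and}\qquad\max_{j\notin H}\tilde\beta_j<\beta_{\max}-2\tau,$$
*and $\mathbb P(\mathcal E^c)\le C\{e^{-u^2/4}+\delta\log\log(8p_1)+\mathbb E\delta^*\}+\pi$.*

*Proof.* Step 2 of the procedure is invariant under a common shift, so take $\beta_{\max}=0$. Let $\mathcal E$ be the event that the conclusion of Lemma 1 holds and
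$$\delta^*\le\tfrac14,\qquad\big|\max_{j\in H}\xi_j-w\big|\le u,\qquad\max_{j\notin H}\tilde\beta_j<-2\tau .$$
Lemma 1, Markov's inequality and concentration give the probability bound. Work on $\mathcal E$.

Since $e^{-2}+1/4<1/2$, concentration gives $|\hat b(A)-w(A)|\le2$ for every nonempty $A$. Also $\xi_j-1\le\tilde\beta_j\le\xi_j$ on $H$. So $\max_H\tilde\beta_j\ge w-u-1>-2\tau$. Hence the winner lies in $H$ and
$$w-u-1\le\tilde\beta_{\max}\le w+u .$$
Write $\zeta_m=\tilde\beta_{\max}-\hat b(A_m)-\tau$.

*The rule never leaves $H$.* Suppose that $A_m\subseteq H$ and $m<\hat m$. Then
$$\tilde\beta_{(m+1)}\ge\zeta_m\ge(w-u-1)-(w+2)-\tau\ge-2\tau,$$
so $A_{m+1}\subseteq H$. By induction, $\hat H\subseteq H$.

*The rule does not stop early.* Put $\zeta=\zeta_{\hat m}$ and $\ell=\zeta+u+2$. The set $\hat H$ contains every $j$ with $\tilde\beta_j\ge\zeta$, so it contains $U(\zeta+1)=U(\ell-u-1)$.

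Suppose that $\ell\ge0$. Then $w(\hat H)\ge w-\ell-u-3$. This follows from Lemma 1 if $\ell\le w$, and from $w(\hat H)\ge0$ otherwise. Consequently
$$\zeta\le(w+u)-(w-\ell-u-5)-4u=\zeta+7-u<\zeta,$$
a contradiction. So $\ell<0$, and $U(-u)\subseteq U(\ell-u-1)\subseteq\hat H$. ∎

**Proof of Theorem 1(a).** The bound is trivial for a suitable $C$ if $a>1$ or $\tau<32$, so we may assume that Lemma 2 applies. Let $G(c)=\mathbb P(\max_HZ_j\le c)$. On $\mathcal E$,
$$\max_H\xi_j-a\le\tilde\beta_{\max}-\beta_{\max}\le\max_H\xi_j .$$
Nazarov's inequality gives
$$\sup_c|F(c)-G(c)|\le\mathbb P(\mathcal E^c)+\delta+Ca\sqrt{\log p_1}. \tag{7}$$
Since $\delta^*$ is a supremum over all orthants, it applies to the random set $\hat H$:
$$\sup_c\Big|\mathbb P^*(T^*\le c)-\mathbb P\Big(\max_{\hat H}Z_j'\le c\ \Big|\ \text{data}\Big)\Big|\le\delta^* .$$
Let $I'$ be the smallest index maximizing $Z'$ over $H$. On $\mathcal E\cap\{\xi_{I'}>-u\}$ we have $I'\in\hat H\subseteq H$, so the maxima of $Z'$ over $\hat H$ and over $H$ coincide. The index $I'$ is independent of $\xi$. No union bound is therefore needed to obtain
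$$\mathbb P(\xi_{I'}\le-u)\le e^{-u^2/2}+\delta .$$
It follows that
$$\mathbb E\sup_c|\mathbb P^*(T^*\le c)-G(c)|\le\mathbb E\delta^*+\mathbb P(\mathcal E^c)+e^{-u^2/2}+\delta. \tag{8}$$
Adding (7) and (8), with $u=\tau/4$, proves (a). ∎

**Proof of Theorem 1(b).** By (1) and a union bound, for $s\ge0$,
$$\mathbb P\Big(\max_jZ_j\ge\Delta_*+s\Big)\le\sum_je^{-(\Delta_*+s)^2/(2\sigma_j^2)}\le e^{-s^2/2}. \tag{9}$$
By concentration, the same final bound holds with $\mathbb E\max_jZ_j$ in place of $\Delta_*$. In either case, for $\beta\in\mathcal B(a,\Delta)$,
$$\pi\le\mathbb P\Big(\max_j\xi_j\ge\Delta-2\tau\Big)\le\delta+e^{-\tau^2/2}.$$
Since $\delta^*\le1$, we also have $\mathbb E\delta^*\to0$. Every term in (a) tends to zero. ∎

The set $\hat H$ increases with $\tau$. Applying Lemma 2 at $\tau/2$ and at $\tau$ shows that (b) also holds for a data-dependent margin that lies in $[\tau/2,\tau]$ with probability tending to one. In particular, $\sigma$ may be estimated.

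### B.4 Proofs of the corollaries

**Corollary 1.** Put $T=\tilde\beta_{\max}-\beta_{\max}$. The function $G$ is continuous. By (7), $G(T)$ is asymptotically uniform. By (8), $G(Q^*(\alpha))\to\alpha$ in probability for each $\alpha\in(0,1)$. Hence $\mathbb P\{T\le Q^*(\alpha)\}\to\alpha$, also with strict inequality. This proves coverage of $\beta_{\max}$ and median unbiasedness.

On $\mathcal E$ we have $0\le\beta_{\max}-\beta_{\hat s}\le a$. So (7) also holds for the law of $\tilde\beta_{\max}-\beta_{\hat s}$, which gives coverage of $\beta_{\hat s}$. Finally, (7), (8) and concentration show that $T$ and $\hat b(\hat H)$ both equal $w(H)+O_p(\sigma)$. ∎

**Corollary 2.** We first extend the Gaussian approximation to order statistics by a standard thinning identity. For a set $A$, let $N=\#\{j\in A:\xi_j>c\}$. Form $A_s$ by retaining each element of $A$ independently with probability $1-s$. Then
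$$\mathbb Es^N=\mathbb P(\xi_j\le c\text{ for all }j\in A_s).$$
So the generating functions of this count under $\xi$ and under $Z$ differ by at most $\delta$ on $[0,1]$.

As $\delta\to0$, the differences between their first $k$ coefficients tend to zero, uniformly in $A$, $c$ and $p_1$. Otherwise, a coefficientwise subsequential limit of the differences would be a nonzero power series with bounded coefficients that vanishes on $[0,1)$. Thus, for each $k'\le k$, the $k'$-th largest of $(\xi_j)_{j\in A}$ and of $(Z_j)_{j\in A}$ are close in Kolmogorov distance, uniformly in $A$. The same holds for $\xi^*$ in probability.

Let $H_1,H_2,\dots$ be the blocks of equal effects in decreasing order. Let $H_r$ contain rank $k$, and put $k'=k-\sum_{l<r}|H_l|$. Fix a set $S$ of $k$ indices consisting of $H_1,\dots,H_{r-1}$ and $k'$ elements of $H_r$.

For each $l\le r$, apply Lemma 2 and (9), with $a=0$, to the deterministic index set $\bigcup_{i\ge l}H_i$. With probability tending to one, all $r\le k$ conclusions hold and $\xi_j>-u$ for every $j\in S$. On this event, induction on $l$ shows that $\hat H_l=H_l$ for $l<r$. The recursion then stops at $r$, with
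$$\{j\in H_r:\xi_j>-u\}\subseteq\hat H_r\subseteq H_r .$$
Moreover, each estimate in $S\cap H_l$ exceeds every estimate in the later blocks. Hence $\tilde\beta_{(k)}-\beta_{(k)}$ is the $k'$-th largest of $(\xi_j)_{j\in H_r}$.

The indices of the $k'$ largest coordinates of $Z'$ in $H_r$ are independent of $\xi$. They all satisfy $\xi_j>-u$, except with probability at most $k(e^{-u^2/2}+\delta)$. So the $k'$-th largest coordinates of $Z'$ over $\hat H_r$ and over $H_r$ agree with probability tending to one. The order statistic approximation finishes the proof. ∎

### B.5 Proof of Theorem 2

Pass to a subsequence on which one of the following two cases holds. Write $F_0$ and $F_{j,h}$ for $F$ under $P_0$ and $P_{j,h}$. In both cases $h=O(\Delta_*)$, and $\Delta_*\to0$.

Put $\kappa=h/4$ and $\varepsilon_i=(2y_i-1)(2t_i-1)$. The likelihood ratio $\Lambda_j=dP_{j,h}/dP_0$ satisfies
$$\log\Lambda_j=\sum_{i=1}^n1\{g_i=j\}(\kappa\varepsilon_i-\log\cosh\kappa).$$
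Under $P_{j,h}$, the summands are i.i.d. and bounded by $2\kappa$. Since $0\le\kappa\tanh\kappa-\log\cosh\kappa\le\kappa^2/2$, we have, uniformly in $j$,
$$\mathbb E_{j,h}\log\Lambda_j\le\frac{h^2}{2\sigma_j^2},\qquad\operatorname{Var}_{j,h}\log\Lambda_j=\frac{h^2}{\sigma_j^2}\{1+o(1)\}. \tag{10}$$

**Case 1: $\Delta\le\Delta_*+c_1\sigma$ for a constant $c_1\ge2$.** Take $h=\Delta_*+c_1\sigma$, so that $0$ and every $he_j$ belong to $\mathcal B(a,\Delta)$. By (9), uniformly in $j$,
$$F_0(0)\le\tfrac14+o(1),\qquad F_{j,h}(0)\ge\tfrac12(1-e^{-2})-o(1). \tag{11}$$
The weights $\mu_j=\exp\{-\Delta_*^2/(2\sigma_j^2)\}$ sum to one. We show that $P_0$ cannot be consistently distinguished from $\bar P=\sum_j\mu_jP_{j,h}$.

We have $h^2-\Delta_*^2\le2c_1\sigma h$. The Berry–Esseen error for $\log\Lambda_j$ is $O(\kappa\sigma_j/h)=o(1)$, so (10) gives
$$P_{j,h}(\mu_j\Lambda_j\le1)=P_{j,h}\Big(\log\Lambda_j\le\frac{\Delta_*^2}{2\sigma_j^2}\Big)\ge\Phi(-c_1/c_0)-o(1).$$
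For large $n$, this is at least a constant $\rho>0$ for all $j$.

Let $\Lambda'=\sum_j\mu_j\Lambda_j1\{\mu_j\Lambda_j\le1\}$. Then $\mathbb E_0\Lambda'\ge\rho$. Under $P_0$ and given the design, the $\Lambda_j$ are independent with mean one. Therefore
$$\mathbb E_0\Lambda'^2\le\sum_j\mu_j\mathbb E_0\Lambda_j+\sum_{j\ne k}\mu_j\mu_k\mathbb E_0(\Lambda_j\Lambda_k)\le2 .$$
The Paley–Zygmund inequality gives $P_0(\Lambda'\ge\rho/2)\ge\rho^2/8$. The two error probabilities of any test of $P_0$ against $\bar P$ thus sum to at least
$$\mathbb E_0\min(1,d\bar P/dP_0)\ge\mathbb E_0\min(1,\Lambda')\ge\rho^3/16 .$$

Apply this to the test that rejects when $\hat F(0)>1/3$. By (11), either kind of error implies $\sup_c|\hat F(c)-F_P(c)|\ge1/12-o(1)$. This proves the first assertion. The test that rejects when $\check\beta>h/2$ proves the second.

**Case 2: $a\ge c_2\sigma/\sqrt{\log p_1}$ for a constant $c_2>0$.** Take $h=c_2\sigma/\sqrt{\log p_1}$, so that $he_1\in\mathcal B(a,\Delta)$. By (10), the Kullback–Leibler divergence of $P_{1,h}$ from $P_0$ is bounded. The error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [19, Lemma 2.6]. It therefore suffices to show that $F_0$ and $F_{1,h}$ stay apart at some point.

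Let $m\ge0$ be the median of $\Psi(c)=\prod_{k\ge2}\Phi(c/\sigma_k)$. Then
$$F_{1,h}(m)-F_0(m)=\Phi(m/\sigma_1)\{\Psi(m+h)-\tfrac12\}+o(1).$$
Since $\frac12\le\Phi\{m/(c_0\sigma)\}^{p_1-1}$, we have $\max(m/\sigma,\frac12)\ge c_3\sqrt{\log p_1}$ for a constant $c_3>0$. The standard normal hazard rate at $s\ge0$ is at least $\max(s,\frac12)$. With $\lambda=e^{-c_2c_3}<1$, it follows that for every $k$,
$$1-\Phi\{(m+h)/\sigma_k\}\le\lambda\{1-\Phi(m/\sigma_k)\}.$$
The inequality $1-\lambda s\ge(1-s)^\lambda$ on $[0,1]$ now gives $\Psi(m+h)\ge\Psi(m)^\lambda=2^{-\lambda}$. Hence
$$F_{1,h}(m)-F_0(m)\ge\tfrac12\big(2^{-\lambda}-\tfrac12\big)-o(1).$$
The test that compares $\hat F(m)$ with the midpoint of these two values completes the proof. ∎
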